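\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=.8]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{An inversion formula for the ratio of Laplace transforms of powers of a function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konstantopoulos and Yuan asked whether a function can be computed from the ratio of the Laplace transforms of two of its powers by an analogue of the Laplace inversion formula. We give such a formula. It uses the values of the ratio at real nodes $\lambda_l$ and is a nonlinear version of Hausdorff's formula. With $\lambda_l=l\log l\log\log l$ it recovers, at all continuity points, every non-decreasing function of exponential order that starts smoothly like a positive multiple of a power. Monotonicity can be replaced by a H\"older condition in $L^1$ and a condition on the range. The nodes have a sharp threshold: the formula holds if $\lambda_l/(l\log l)\to\infty$, while for the powers $2$ and $1$ it fails on a piecewise linear distribution function if $\lambda_l=O(l\log l)$. For auctions with additive unobserved heterogeneity we obtain an explicit estimator of the value distribution, below the top of its support, from two order statistics. It has a polynomial rate when both components have such a power-like lower endpoint.
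\end{abstract}

\vspace{8pt}\noindent\textit{Key words:} Laplace transform, Inversion formula, Identification problem, Nonlinear Volterra equation, Empirical auction

\section{Introduction}

Let $p:[0,\infty)\to\R$ be measurable and of exponential order, with Laplace transform
\[\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt .\]
The classical theory says that $\widehat p$ determines $p$, and it also says how. Besides the Bromwich integral and the Post--Widder formula \cite{Widder}, there is Hausdorff's formula, which needs only the values of $\widehat p$ along a sequence $\lambda_l\uparrow\infty$ with $\sum1/\lambda_l=\infty$; see \cite{Hausdorff,Feller,HW}, and \cite{Baeumer} for another formula with the same data.

For integers $n>m\ge1$, consider the ratio
\[H_{n,m}(p,\lambda)=\frac{\widehat{p^n}(\lambda)}{\widehat{p^m}(\lambda)} .\]
Konstantopoulos and Yuan \cite{KY} proved that it identifies $p$ among positive, non-decreasing, right analytic functions, and among polynomials if $n-m$ is odd. Hu, Yuan and Zhao \cite{HYZ} replaced monotonicity by conditions on the values of the functions, and showed by examples that some such condition is needed. These results compare two candidates and do not produce $p$. The last open problem in \cite[Section 4]{KY} asks for an analogue of the Laplace inversion formula for $H_{n,m}$, and \cite{HYZ} sets this problem aside as much harder than identification.

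The question comes from empirical auctions. Suppose that each bidder's value is the sum of a common unobserved term and an independent private term with distribution function $F$. The common term cancels in the ratio of the Laplace transforms of two order statistics, and for the two highest of $n$ values what remains is equivalent to $H_{n,n-1}(F,\cdot)$. Prices in English auctions of two different sizes lead to a similar ratio. Identification from such prices is studied in \cite{HQT} under an analyticity assumption. The results of \cite{CLX,Luo} need no analyticity, but they use the joint law of two order statistics, whereas the ratio uses only the marginals.

In this paper we give an inversion formula for the ratio, under the three assumptions below, and we find how fast its nodes must grow. We then extend it to other pairs of order statistics and to sampled data.

Formally, $p$ solves $p^n=k*p^m$, where $\widehat k=H_{n,m}(p,\cdot)$. For a non-negative function $k$ this Volterra equation is well understood \cite{Gripenberg,BO}, and convergent difference schemes are known for kernels that are bounded above and below \cite{OP}. We borrow the comparison method from that literature. Here, however, $k$ need not be positive, or even a measure. A jump of $p$ at $a$ can produce derivatives of Dirac masses, of increasing orders, at $a,2a,3a,\dots$. These differentiate the errors made at earlier times, and this is the main difficulty. We overcome it by resolving earlier times much more finely than later ones. The discretisation behind our formula is the generalized convolution quadrature of L\'opez-Fern\'andez and Sauter \cite{LS}, which extends that of Lubich \cite{Lubich}. The logarithmic contours that we use are familiar from distribution semigroups \cite{Chazarain}.

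We now state the assumptions. The last two refer to a fixed $T>0$.

\vspace{3mm}
{\bf Assumption 1}: {\it $p$ is measurable, of exponential order and regular at zero. The latter means that there are $a_0>0$, $\alpha\ge0$ and $\varepsilon,\delta_0>0$ such that $p(t)=a_0t^\alpha(1+g(t))$ on $(0,\delta_0]$, where $g$ is smooth and $g^{(r)}(t)=O(t^{\varepsilon-r})$ for each $r\ge0$.}

We call $\alpha$ the exponent of $p$. A function that is right analytic at $0$ and positive just after $0$ is regular at zero. So are the beta, gamma and Weibull distribution functions.

\vspace{2mm}
{\bf Assumption 2}: {\it For some $\nu\in(0,1]$ we have $\int_0^{T-s}|p(t+s)-p(t)|\,dt=O(s^\nu)$ as $s\downarrow0$.}

This holds if $p$ has bounded variation or is H\"older continuous on $[0,T]$.

\vspace{2mm}
{\bf Assumption 3}: {\it For every $t\in(0,T)$ the closure of $p([t,T])$ lies in
\[\Omega=\begin{cases}
\big(a_0(m/n)^{1/(n-m)},\infty\big),&\alpha=0,\\
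(0,\infty),&\alpha>0,\ n\text{ even},\\
\R\setminus\{0\},&\alpha>0,\ n\text{ odd}.
\end{cases}\]}

The critical levels here are those found in \cite[Theorems 2.1 and 2.2]{HYZ}.

\section{Main results}

A \emph{node sequence} is an increasing positive sequence $(\lambda_l)_{l\ge l_0}$ such that
\[\sum_l\frac1{\lambda_l}=\infty,\qquad\text{and}\qquad l\le\lambda_l\le l^2,\quad \lambda_{l+1}\ge\lambda_l+1\quad\text{for all large }l .\]
For $j\le i\le N$ put
\[t_j=\sum_{l=j}^N\frac1{\lambda_l},\qquad w_{j,i}=\prod_{l=j+1}^{i}\frac{\lambda_{l-1}}{\lambda_l-\lambda_j},\]
with $t_{N+1}=0$ and $w_{j,j}=1$. Note that $t_j$ increases as $j$ decreases. Given a function $H$, define $x_N,x_{N-1},\dots$ in this order: $x_j$ is the \emph{largest real root} of
\begin{equation}\label{rec}
\sum_{i=j}^Nw_{j,i}\,x_i^n=H(\lambda_j)\sum_{i=j}^Nw_{j,i}\,x_i^m .
\end{equation}
The recursion stops if there is no real root or $H(\lambda_j)$ is undefined. Finally, set
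\[p_N(t)=x_j\qquad\text{for }t_{j+1}<t\le t_j .\]
Up to a factor independent of $i$, the weight $w_{j,i}$ equals $\lambda_i^{-1}\prod_{i<l\le N}(1-\lambda_j/\lambda_l)$. So \eqref{rec} is a discrete form of $\widehat{p^n}(\lambda_j)=H(\lambda_j)\widehat{p^m}(\lambda_j)$. In the linear case $n=1$, $m=0$ it is Hausdorff's formula.

\begin{theorem}\label{main}
Let $p$ satisfy Assumptions 1--3 and let $H=H_{n,m}(p,\cdot)$. If the node sequence satisfies $\lambda_l/(l\log l)\to\infty$, then
\begin{equation}\label{inv}
p(t)=\lim_{N\to\infty}p_N(t)
\end{equation}
at every continuity point $t\in(0,T)$ of $p$.

More precisely, for each $T'\in(0,T)$ there are $b_0,\gamma>0$ with the following property. If a node sequence satisfies $\lambda_l\ge b_0\,l\log l$ for all large $l$, then for all large $N$ the number $x_j$ is defined whenever $t_j\le T'$, and
\begin{align}
|x_j-p(t_j)|&\le C\lambda_j^{-\gamma}+C\sup\big\{|p(s)-p(t_j)|:s>0,\ |s-t_j|\le\lambda_j^{-1/4}\big\},\label{point}\\
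\int_0^{t_j}|p_N(t)-p(t)|\,dt&\le C\lambda_j^{-\gamma},\label{Lone}
\end{align}
where $C$ does not depend on $j$ or $N$.
\end{theorem}

The formula requires no starting value and no knowledge of $a_0$, $\alpha$ or the jumps of $p$. One node sequence serves all functions and all pairs of powers.

\begin{corollary}\label{cor}
Let $\lambda_l=l\log l\log\log l$. If $p$ is non-decreasing and satisfies Assumption 1, then \eqref{inv} holds at every continuity point $t>0$.
\end{corollary}

Indeed, Assumptions 2 and 3 then hold for every $T$. The corollary covers all the functions in \cite[Theorem 2]{KY}, and it asks for no smoothness away from the origin.

As an illustration, let $n=2$, $m=1$ and $H(\lambda)=2/\lambda$. Then \eqref{rec} reduces to $x_j=\lambda_j^{-1}+(\lambda_j^{-2}+x_{j+1}^2)^{1/2}$ with $x_{N+1}=0$, and $p_N(t)\to t$.

Assumption 3 cannot be omitted, whatever formula is used. By \cite[Appendix]{HYZ}, the functions $e^{-t}$ and $\max(e^{-t},1/2)$ have the same ratio $H_{2,1}$. Here $\Omega=(1/2,\infty)$. So \eqref{inv} recovers both of them on $(0,\log2)$, that is, up to the point where they separate.

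\begin{remark}
Let $n-m$ be odd and let $p\ne0$ be analytic on $[0,\infty)$ and of exponential order, for instance a polynomial. The sign of $p$ near zero is the sign of $H(\lambda)$ for large $\lambda$, and replacing $p$ by $-p$ replaces $H$ by $-H$. After this change of sign, Assumptions 1--3 hold for small $T$. Thus \eqref{inv} gives $p$ on an initial interval, and analytic continuation gives the rest.
\end{remark}

It would be natural to use the classical nodes $\lambda_l=l$. The next result shows that they fail, and that the growth condition in Theorem \ref{main} is sharp.

\begin{theorem}\label{sharp}
Let $n=2$, $m=1$, and let the node sequence satisfy $\lambda_l\le b\,l\log l$ for all large $l$. Take $a\in(0,1)$ with $e^{-3ab}>0.99$, and let
\[p(t)=t\,\one_{[0,a)}(t)+\one_{[a,\infty)}(t),\qquad H=H_{2,1}(p,\cdot).\]
Then for all large $N$ the recursion \eqref{rec} stops, for lack of a real root, at an index $j$ with $t_j\le2a+o(1)$.
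\end{theorem}

We turn to auctions. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent non-negative random variables with distribution function $F$, and let $X^*$ be independent of them and bounded below. Write $\varepsilon_{n:d}$ for the $n$-th smallest of $\varepsilon_1,\dots,\varepsilon_d$. We observe the laws of
\[Y=X^*+\varepsilon_{n:d},\qquad Y'=X^*+\varepsilon_{m:d'},\qquad n>m,\quad d\ge n,\quad d'\ge m .\]
The model of \cite{KY} has $d=d'=n=m+1$. Prices in English auctions with $d$ and $d'$ bidders correspond to $n=d-1$ and $m=d'-1$. Put
\begin{equation}\label{AB}
A(x)=\sum_{r=n}^d\binom drx^r(1-x)^{d-r},\qquad B(x)=\sum_{r=m}^{d'}\binom{d'}rx^r(1-x)^{d'-r},
\end{equation}
and define $p_N$ as before, except that $x_j$ is now the largest root in $[0,1]$ of
\begin{equation}\label{recAB}
\sum_{i=j}^Nw_{j,i}\,A(x_i)=H(\lambda_j)\sum_{i=j}^Nw_{j,i}\,B(x_i).
\end{equation}
Let $(Y_s)$ and $(Y'_s)$ be i.i.d.\ sequences with the laws of $Y$ and $Y'$. The two sequences may depend on each other in any way. We write $\widetilde F_S$ for the function $p_N$ computed from
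\[\widetilde H_S(\lambda)=\sum_{s=1}^Se^{-\lambda Y_s}\Big/\sum_{s=1}^Se^{-\lambda Y'_s}.\]

\begin{theorem}\label{auction}
Suppose that $F$ is regular at zero with exponent $\alpha>0$, and that $F(T)<1$.
\begin{enumerate}
\item[(1)] The conclusions of Theorem \ref{main} hold for $p=F$, the recursion \eqref{recAB} and $H(\lambda)=\E e^{-\lambda Y}/\E e^{-\lambda Y'}$.
\item[(2)] If $\lambda_l/(l\log l)\to\infty$ and $N=\lfloor(\log S)^{1/3}\rfloor$, then almost surely $\widetilde F_S(t)\to F(t)$ at every continuity point $t\in(0,T)$.
\item[(3)] Suppose also that the distribution function of $X^*-\operatorname{ess\,inf}X^*$ is regular at zero, and let $T'\in(0,T)$. Take $\lambda_l=b\,l\log l$ with $b$ large enough, and $N=\lfloor S^\theta\rfloor$ with $\theta>0$ small enough. Then there is $c>0$ such that $\int_0^{T'}|\widetilde F_S-F|=O(S^{-c})$ almost surely.
\end{enumerate}
\end{theorem}

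\begin{remark}
In (3), the admissible $b$ and $\theta$ depend on the two laws and on $T'$, and we do not claim that the rate is optimal. Our results do not cover functions that are flat at zero, such as the lognormal distribution function. The uniqueness theorems of \cite{HYZ} also allow some functions that violate Assumption 2 or 3, for example those with a left limit at the critical level.
\end{remark}

Theorems \ref{main} and \ref{auction} are proved in Section 3. Theorem \ref{sharp} is proved in Section 4.

\section{Proofs of Theorems \ref{main} and \ref{auction}}

We treat two settings together. In the setting of powers, $A(x)=x^n$, $B(x)=x^m$, and roots are taken in $I=\R$. In the setting of auctions, $A$ and $B$ are given by \eqref{AB}, $I=[0,1]$, $\alpha>0$ and $\Omega=(0,1)$. In both, $p$ satisfies Assumptions 1--3, the recursion is \eqref{recAB}, and
\[H=\widehat{A(p)}\big/\widehat{B(p)} .\]
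The functions $A(p)$ and $B(p)$ are of exponential order and regular at zero, with exponents $n\alpha$ and $m\alpha$.

All indices lie in $\{J,\dots,N\}$, where $J$ is the least index with $t_J\le T$. Since $\sum1/\lambda_l=\infty$, we have $J\to\infty$ as $N\to\infty$, and we always take $N$ large. Positive constants $c,C$ do not depend on $N$ or on the indices. A quantity is $O(\lambda^{-\infty})$ if it is $O(\lambda^{-r})$ for every $r$.

\subsection{Technical preparations}

Let $\xi_l$ be independent standard exponential variables. Put
\[\tau_{j,i}=\sum_{l=j}^i\frac{\xi_l}{\lambda_l},\qquad t_{j,i}=\E\tau_{j,i},\qquad\tau_j=\tau_{j,N},\qquad\Pi_{j,i}(z)=\prod_{l=j}^i\frac{\lambda_l}{\lambda_l-z},\]
so that $\E e^{z\tau_{j,i}}=\Pi_{j,i}(z)$ for $\Re z<\lambda_j$. We have $-u-\log(1-u)\le u^2$ for $|u|\le1/2$, and $\sum_{l=j}^i\lambda_l^{-2}\le T/\lambda_j$. Taking $z=\pm\sqrt{\lambda_j}$ gives
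\begin{equation}\label{conc}
\E\exp\big(\sqrt{\lambda_j}\,|\tau_{j,i}-t_{j,i}|\big)\le2e^T .
\end{equation}
In particular, if $f$ is of exponential order, the event $|\tau_j-t_j|>\lambda_j^{-1/4}$ contributes $O(\lambda_j^{-\infty})$ to $\E f(\tau_j)$.

Let $\varphi_{j,i}$ be the density of $\tau_{j,i}$. Conditioning on all summands but one, and reading empty sums as $0$, we get
\begin{equation}\label{dens}
\lambda_j^{-1}\varphi_{j,i}(t)=\PP(\tau_{j+1,i}\le t<\tau_{j,i}),\qquad\lambda_i^{-1}\varphi_{j,i}(t)=\PP(\tau_{j,i-1}\le t<\tau_{j,i}).
\end{equation}
For a function $f$, let $Pf$ be the vector with entries $(Pf)_j=\E f(\tau_j)$. The first identity in \eqref{dens} gives
\begin{equation}\label{contr}
\sum_j\lambda_j^{-1}(P|f|)_j\le\int_0^\infty|f(t)|\,dt .
\end{equation}

Define a matrix $D$ by $(Du)_j=\lambda_j(u_j-u_{j+1})$, where $u_{N+1}=0$. It is upper triangular with distinct eigenvalues $\lambda_J,\dots,\lambda_N$. Hence $\Phi(D)$ is defined, and upper triangular, for any function $\Phi$ on these nodes. Back substitution shows that $(D-z)^{-1}$ has entries $\lambda_i^{-1}\Pi_{j,i}(z)$ for $j\le i$. So for holomorphic $\Phi$,
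\begin{equation}\label{cauchy}
\lambda_i\,\Phi(D)_{j,i}=-\frac1{2\pi\mathrm i}\oint\Phi(z)\Pi_{j,i}(z)\,dz,
\end{equation}
where the contour surrounds $\lambda_j,\dots,\lambda_i$.

\begin{lemma}\label{calc}
(1) If $\widehat f(\lambda_J)$ converges absolutely, then $\widehat f(D)_{j,i}=\lambda_i^{-1}\E f(\tau_{j,i})$. For such $f$ and integrable $k$ we have $P(k*f)=\widehat k(D)Pf$. Moreover, $PA(p)=H(D)PB(p)$.

(2) For any function $H$ on the nodes, the equations \eqref{recAB} with indices $j,\dots,N$ hold if and only if
\[A(x_l)=\sum_{i\ge l}H(D)_{l,i}B(x_i),\qquad l=j,\dots,N .\]
\end{lemma}

\begin{proof}
The functions $(e^{-tD})_{j,i}$ and $\lambda_i^{-1}\varphi_{j,i}(t)$ have the same Laplace transform, so they are equal. Integrating against $f$ gives the first formula. It shows that $Pf$ is $\lambda_N$ times the last column of $\widehat f(D)$, and the other two formulas follow.

For (2), let $W$ be the upper triangular matrix $(w_{j,i})$. The identity $(\lambda_i-\lambda_j)w_{j,i}=\lambda_{i-1}w_{j,i-1}$ says that row $j$ of $W$ is a left eigenvector of $D$ for $\lambda_j$. So \eqref{recAB} is row $j$ of $W\big(A(x)-H(D)B(x)\big)=0$. Since $W$ has unit diagonal, (2) follows.
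\end{proof}

Next we study $H$ in the regions $\Lambda_\rho=\{z:\Re z\ge\rho\log(2+|\Im z|)\}$. On $\Lambda_\rho$ we have $\Re z\ge\rho\log2$ and $|z|\le\Re z+e^{\Re z/\rho}$. Therefore, for all $r,\delta>0$,
\begin{equation}\label{logreg}
\sup_{z\in\Lambda_\rho}|z|^re^{-\delta\Re z}\to0\qquad\text{as }\rho\to\infty .
\end{equation}

\begin{lemma}\label{watson}
Let $f$ satisfy Assumption 1 with constants $a_0,\alpha,\varepsilon,\delta_0$. Let $\chi$ be smooth, equal to $1$ near $0$ and supported in $[0,\delta_0)$. Then for $\Re z\ge1$,
\[\widehat{\chi f}(z)=a_0\Gamma(\alpha+1)z^{-\alpha-1}(1+e(z)),\qquad e(z)=O(|z|^{-\varepsilon}),\quad e'(z)=O(|z|^{-\varepsilon-1}).\]
Moreover, $|\widehat f(z)|\ge c|z|^{-\alpha-1}$ on $\Lambda_\rho$ for large $\rho$.
\end{lemma}

\begin{proof}
Suppose that $\mu>0$ and $|u^{(r)}(t)|\le C_rt^{\mu-1-r}$ on $(0,\infty)$ for all $r\ge0$. Split the integral $\widehat u(z)$ at $t=1/|z|$, and integrate the second part by parts more than $\mu$ times. This gives $\widehat u(z)=O(|z|^{-\mu})$ for $\Re z>0$. Applying it to $u=\chi f-a_0t^\alpha$, with $\mu=\alpha+\varepsilon+1$, and to $tu$, we get the first statement. The second follows from \eqref{logreg}, because $f-\chi f$ vanishes near $0$ and so its transform is $O(e^{-c\Re z})$ for large $\Re z$.
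\end{proof}

Put $h=a_0^{n-m}$ if $\alpha=0$, and $h=0$ if $\alpha>0$.

\begin{lemma}\label{structure}
There is $\beta>0$ such that, for every small $\delta>0$, there are $\rho>0$ and a real function $k$ vanishing outside $(0,\delta]$ with the following properties.
\begin{enumerate}
\item[(1)] $|k(t)|\le Ct^{\beta-1}$. If $\alpha>0$, then also $k(t)\ge ct^{\beta-1}$ on $(0,\delta]$.
\item[(2)] $A(p)=hB(p)+k*B(p)$ on $(0,\delta]$.
\item[(3)] $H_1:=H-h-\widehat k$ is holomorphic and bounded on $\Lambda_\rho$, and $|H_1(z)|\le C|z|^{m\alpha+1}e^{-\delta\Re z}$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta_0=(n-m)\alpha$. By Lemma \ref{watson}, in some half-plane $\Re z\ge\sigma_0>0$,
\[\widehat{\chi A(p)}\big/\widehat{\chi B(p)}=c_0z^{-\beta_0}+Q(z),\qquad Q=O(|z|^{-\mu}),\quad Q'=O(|z|^{-\mu-1}),\]
where $c_0>0$ and $\mu>\beta_0$. If $\alpha=0$, then $c_0=h$. By the bound on $Q'$, the function $-Q'$ is the Laplace transform of
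\[t\,q(t):=-\frac1{2\pi\mathrm i}\int_{\Re z=s}e^{zt}Q'(z)\,dz,\]
which does not depend on $s>\sigma_0$. The choice $s=\sigma_0+1/t$ gives $|q(t)|\le Ct^{\mu-1}e^{\sigma_0t}$. Hence $\widehat q=Q$, as both have the same derivative and vanish at $+\infty$.

If $\alpha=0$, put $k_*=q$ and $\beta=\mu$. If $\alpha>0$, put $k_*=c_0t^{\beta_0-1}/\Gamma(\beta_0)+q$ and $\beta=\beta_0$. Then $\chi A(p)=h\chi B(p)+k_**(\chi B(p))$ on $(0,\infty)$. So $k=k_*\one_{(0,\delta]}$ satisfies (1) and (2) for small $\delta$.

The function $A(p)-hB(p)-k*B(p)$ is of exponential order and vanishes on $(0,\delta]$. Its transform $H_1\widehat{B(p)}$ is therefore $O(e^{-\delta\Re z})$ for large $\Re z$. Now (3) follows from Lemma \ref{watson} and \eqref{logreg}.
\end{proof}

The next lemma says that $H_1$ acts only after a delay, and then amplifies by a power of the \emph{current} node.

\begin{lemma}\label{delay}
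If $t_{j,i}\le\delta/4$, then $\lambda_iH_1(D)_{j,i}=O(\lambda_j^{-\infty})$. Otherwise $\lambda_i|H_1(D)_{j,i}|\le C\lambda_j^M$, where $M$ depends only on $\rho$ and $T$.
\end{lemma}

\begin{proof}
For $l\ge j$ we have
\begin{equation}\label{factor}
\Big|\frac{\lambda_l}{\lambda_l-z}\Big|\le e^{2\Re z/\lambda_l}\qquad\text{if }0\le\Re z\le\tfrac12\max(\lambda_j,|\Im z|).
\end{equation}
Indeed, either $\Re z\le\lambda_l/2$, and we use $(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$, or $|\Im z|>\lambda_l$.

Let $t_{j,i}\le\delta/4$. Move the contour in \eqref{cauchy} to the curve $\Re z=\frac12\max(\lambda_j,|\Im z|)$. This is allowed because the region to its right lies in $\Lambda_\rho$ and $H_1$ decays exponentially there. By \eqref{factor} the integrand is at most $C|z|^{m\alpha+1}e^{-\delta\Re z/2}$ in modulus, which gives the first claim.

Let $t_{j,i}>\delta/4$, and put $K=\lceil2\rho T\rceil+2$. Then $\Pi_{j,i}$ has at least $\delta\lambda_j/4\ge K$ factors. As $H_1$ is bounded and $\Pi_{j,i}=O(|z|^{-2})$ at infinity, we may move the contour to $\partial\Lambda_\rho$. On this curve \eqref{factor} applies, and $|\lambda_l-z|\ge(2+|\Im z|)/3$. Using the latter bound for the first $K$ factors and \eqref{factor} for the others, we get
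\[|\Pi_{j,i}(z)|\le(3\lambda_{j+K})^K(2+|\Im z|)^{2\rho T-K}.\]
Since $\lambda_{j+K}\le(j+K)^2\le C\lambda_j^2$, the second claim holds with $M=2K$.
\end{proof}

Write $f_\kappa=A-\kappa B$ for real $\kappa$. Let $R(\kappa,y)$ be the largest solution $x\in I$ of $f_\kappa(x)=y$, and let $R(\kappa,y)=0$ if there is none.

\begin{lemma}\label{root}
Let $V\subset\Omega$ be compact. There is $\eta_0>0$ such that for $|\kappa-h|\le\eta_0$, $v\in V$ and $y\in\R$, the number $x=R(\kappa,y)$ satisfies
\[|x-v|+|B(x)-B(v)|\le C|y-f_\kappa(v)| .\]
If also $|y-f_\kappa(v)|\le\eta_0$, then $f_\kappa(x)=y$.
\end{lemma}

\begin{proof}
The quotient $(f_\kappa(x)-f_\kappa(v))/(x-v)$ is a polynomial in $\kappa,v,x$. By the definition of $\Omega$, it is positive for $\kappa=h$, $v\in V$ and $v\le x\in I$. When $I=\R$, it tends to infinity with $x$, uniformly for bounded $\kappa$ and $v$. By compactness there are $c,\eta_1>0$ such that it is at least $c$ for $|\kappa-h|\le\eta_1$, $v\in V$ and $v-\eta_1\le x\in I$. We may assume that $v\pm\eta_1\in I$.

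If $|y-f_\kappa(v)|\le c\eta_1$, there is thus a solution in $[v-\eta_1,v+\eta_1]$. It is the largest one in $I$, and $|x-v|\le|y-f_\kappa(v)|/c$. If $|y-f_\kappa(v)|>c\eta_1$, the estimate follows from $|x|+|B(x)|\le C(1+|y|)$. This last bound is clear for $I=[0,1]$, and for $I=\R$ it holds because $|x|^n\le C(1+|y|)$.
\end{proof}

Let $\bar p=p\one_{[0,T]}$ and $\omega_j=\E|\bar p(\tau_j)-\bar p(\tau_j')|$, where $\tau_j'$ is an independent copy of $\tau_j$.

\begin{lemma}\label{osc}
We have
\[\sum_{i\ge j}\frac{\omega_i}{\lambda_i}+\sum_{i\ge j}\int_{t_{i+1}}^{t_i}|(P\bar p)_i-\bar p(t)|\,dt\le C\lambda_j^{-\nu/4}.\]
\end{lemma}

\begin{proof}
The average $\bar p_s(t)=s^{-1}\int_0^s\bar p(t+u)\,du$ has Lipschitz constant $C/s$. With $\bar p_s$ in place of $\bar p$, the left side is $O(s^{-1}\lambda_j^{-1/2})$ by \eqref{conc}. By \eqref{contr} and Assumption 2, this replacement changes it by at most $4\int|\bar p-\bar p_s|=O(s^\nu)$. Take $s=\lambda_j^{-1/4}$.
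\end{proof}

\subsection{Convergence of the recursion}

Fix $T'\in(0,T)$. We first choose $\delta$. If $\alpha=0$, any $\delta<T'$ allowed by Lemma \ref{structure} will do. If $\alpha>0$, put $\Psi=A\circ B^{-1}$ on a right neighbourhood of $0$, and fix $r\in(1,n/m)$. The function $A'/B'$ is increasing just after $0$, and $u\Psi'(u)/\Psi(u)\to n/m$ as $u\downarrow0$. So there is $\bar x\in(0,1)$ such that, with $\bar u=B(\bar x)$,
\begin{equation}\label{psi}
\Psi\text{ is convex on }[0,\bar u],\qquad\Psi(u)/u^r\text{ is increasing on }(0,\bar u].
\end{equation}
We take $\delta<T'$ so small that, in addition, on $(0,\delta]$ we have
\[ct^\alpha\le p\le\bar x,\qquad B(p)\le\bar u/4,\qquad|p'|\le Ct^{\alpha-1}.\]

To cover sampled data, we allow small errors in $H$.

\begin{proposition}\label{conv}
Let $H^*$ be a real function on the nodes, possibly depending on $N$, such that for all large $N$
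\begin{equation}\label{noise}
\lambda_i\,|(H^*-H)(D)_{j,i}|\le\lambda_N^{-\beta-1},\qquad J\le j\le i\le N .
\end{equation}
Then the second part of Theorem \ref{main} holds for the recursion \eqref{recAB} with $H^*$ in place of $H$, with $b_0$ and $\gamma$ independent of $H^*$.
\end{proposition}

\begin{proof}
Write $\kappa=H^*(D)=h\,\mathrm{Id}+\widehat k(D)+\mathcal E$. By Lemma \ref{delay} and \eqref{noise},
\begin{equation}\label{E}
\lambda_i|\mathcal E_{j,i}|\le\begin{cases}C\lambda_j^{-\beta-1},&t_{j,i}\le\delta/4,\\ C\lambda_j^M,&t_{j,i}>\delta/4.\end{cases}
\end{equation}
In particular $\kappa_{j,j}\to h$ uniformly as $N\to\infty$. For $j=N,N-1,\dots$ define
\[y_j=\sum_{i>j}\kappa_{j,i}B(x_i),\qquad x_j=R(\kappa_{j,j},y_j).\]
We shall show that $x_j$ does solve $f_{\kappa_{j,j}}(x)=y_j$ whenever $t_j\le T'$. By Lemma \ref{calc}(2), these $x_j$ are then the numbers produced by \eqref{recAB}. Put
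\[U=PB(p),\qquad e_j=|B(x_j)-U_j|+|x_j-(P\bar p)_j| .\]
Fix $\gamma>0$ with $\gamma\le\nu\min(\beta,1)/8$, and with $\gamma\le\min(\alpha,1)/(8m)$ if $\alpha>0$.

\medskip\noindent\emph{Step 1: the start, when $\alpha>0$.}
Fix $j_0$ with $t_{j_0}\le\delta/4$ and put $\eta=\lambda_{j_0}^{-1/8}$. In this step all indices are at least $j_0$. By Markov's inequality,
\[\PP(1/\lambda_j\le\tau_{j,i}\le\delta)\ge\PP(\xi_j\ge1)-1/4>1/10 .\]
So Lemma \ref{structure}(1) gives $\lambda_i\widehat k(D)_{j,i}=\E k(\tau_{j,i})\ge c\lambda_j^{-\beta}$. Together with \eqref{E}, this yields
\begin{equation}\label{pos}
\kappa_{j,i}=(1+O(\eta))\,\widehat k(D)_{j,i}>0,\qquad j\le i .
\end{equation}
Let $q_0=p\one_{(0,\delta]}$ and $q_\eta(t)=q_0(t+\eta)$. For a large constant $C_0$, put
\[u^-=(1-C_0\eta)PB(q_0),\qquad u^+=(1+C_0\eta)PB(q_\eta).\]
The entries of these vectors lie in $(0,\bar u/2]$. We claim that, entry by entry,
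\begin{equation}\label{subsuper}
\Psi(u^-)\le\kappa u^-,\qquad\Psi(u^+)\ge\kappa u^+ .
\end{equation}

Since $k\ge0$, Lemma \ref{structure}(2) gives $k*B(q_0)\ge A(q_0)$ everywhere. By Jensen's inequality,
\[\widehat k(D)PB(q_0)\ge PA(q_0)\ge\Psi(PB(q_0)).\]
Hence, by \eqref{pos} and \eqref{psi}, for $C_0$ large,
\[\kappa u^-\ge(1-C\eta)(1-C_0\eta)\Psi(PB(q_0))\ge(1-C_0\eta)^r\Psi(PB(q_0))\ge\Psi(u^-).\]

For the second inequality, note that $k*B(q_\eta)$ is bounded, and that for $t+\eta\le\delta$
\[(k*B(q_\eta))(t)\le(k*B(q_0))(t+\eta)=A(p(t+\eta)).\]
The logarithmic derivatives of $A(p)$ and $B(p)$ are $O(1/\eta)$ on $[\eta,\delta]$. Also $|\tau_j-t_j|\le\eta^2$ outside an event whose probability is smaller than any power of $\eta$. With $v_j=B(p(t_j+\eta))\ge c\eta^{m\alpha}$, we obtain
\[(PB(q_\eta))_j=(1+O(\eta))v_j,\qquad(\widehat k(D)PB(q_\eta))_j\le(1+O(\eta))\Psi(v_j).\]
Hence, for $C_0$ large,
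\[(\kappa u^+)_j\le(1+C_0\eta)(1+C\eta)\Psi(v_j)\le\big[(1+C_0\eta)(1-C\eta)\big]^r\Psi(v_j)\le\Psi(u_j^+).\]
This proves \eqref{subsuper}.

We now show by downward induction that $x_j$ is a root in $(0,\bar x]$ with $u_j^-\le B(x_j)\le u_j^+$. Suppose this holds for all $i>j$. Then $y_j\ge0$, and the function
\[u\mapsto\Psi(u)/u-\kappa_{j,j}-y_j/u\]
is strictly increasing on $(0,\bar u]$. By \eqref{subsuper} it is non-positive at $u_j^-$ and non-negative at $u_j^+$. So $f_{\kappa_{j,j}}(x)=y_j$ has exactly one solution in $(0,\bar x]$, and this solution obeys the bounds. There is no larger solution in $I$. Indeed, $y_j\le\Psi(\bar u/2)<A(\bar x)$, while the infimum of $f_{\kappa_{j,j}}$ over $I\cap[\bar x,\infty)$ tends to $A(\bar x)$. The induction is complete.

On $(0,\delta]$ the function $p$ is H\"older with exponent $\alpha'=\min(\alpha,1)$. Thus $u^\pm_{j_0}$ and $U_{j_0}$ are $B(p(t_{j_0}))+O(\eta^{\alpha'})$, and $(P\bar p)_{j_0}=p(t_{j_0})+O(\eta^{\alpha'})$. Since $B^{-1}$ is H\"older with exponent $1/m$ on $[0,\bar u]$ and $j_0$ was arbitrary,
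\begin{equation}\label{start}
e_j\le C\lambda_j^{-\gamma}\qquad\text{if }t_j\le\delta/4 .
\end{equation}

\medskip\noindent\emph{Step 2: one step at a later time.}
Let $t_*=\delta/4$ if $\alpha>0$, and $t_*=0$ if $\alpha=0$. By Assumption 3, and because $p(0+)=a_0\in\Omega$ when $\alpha=0$, the set $p((t_*/2,T])$ lies in a compact set $V\subset\Omega$. We take $V$ to be an interval if $\Omega$ is one. Let $t_*<t_j\le T'$. From $PA(p)=H(D)U$ and \eqref{noise} we get
\begin{equation}\label{y}
y_j=\E f_{\kappa_{j,j}}(p(\tau_j))+\Delta_j+O(\lambda_j^{-1}),\qquad\Delta_j=\sum_{i>j}\kappa_{j,i}\big(B(x_i)-U_i\big).
\end{equation}
On the event $\{t_*/2<\tau_j\le T\}$, apply Lemma \ref{root} with $v=p(\tau_j)$, and take the conditional expectation given this event. By \eqref{conc}, the conditioning changes the mean of any function of $\tau_j$ of exponential order by $O(\lambda_j^{-\infty})$. The result is
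\begin{equation}\label{step}
e_j\le C_1\big(\omega_j+|\Delta_j|+\lambda_j^{-1}\big).
\end{equation}

\medskip\noindent\emph{Step 3: induction.}
Choose $b_0$ with $\gamma e^{b_0\delta/4}\ge3(M+1)$. If $t_{j,i}>\delta/4$, the growth of the nodes gives $b_0\delta/4\le\log\log i-\log\log(j-1)$. Since $\lambda_i\ge i$ and $\lambda_j\le(j-1)^3$, it follows that
\begin{equation}\label{sep}
\lambda_i^{-\gamma}\le\lambda_j^{-M-1}\qquad\text{if }t_{j,i}>\delta/4 .
\end{equation}
This is the only use of the condition $\lambda_l\ge b_0\,l\log l$.

Choose $\sigma>0$ with $C_1\widehat{|k|}(\sigma)\le1/2$, and let $\phi_j=\E e^{\sigma\tau_j}\in[1,e^{2\sigma T}]$. We claim that for a large constant $L$,
\begin{equation}\label{claim}
e_j\le C_1\omega_j+L\phi_j\lambda_j^{-\gamma}\qquad\text{if }t_j\le T' .
\end{equation}
For $t_j\le t_*$ this follows from \eqref{start}. Let $t_j>t_*$, and assume \eqref{claim} for all larger indices. With $\bar K=\widehat{|k|}(D)$ we have $|\Delta_j|\le\sum_{i>j}(\bar K_{j,i}+|\mathcal E_{j,i}|)e_i$. We need three estimates.

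First, $\bar K\phi=P(|k|*e^{\sigma\cdot})\le\widehat{|k|}(\sigma)\phi$.

Second, split $|k|$ at $s=\lambda_j^{-\nu/8}$. By Lemma \ref{calc}(1), the part on $(0,s]$ gives a matrix with row sums at most $\int_0^s|k|\le Cs^\beta$. The other part gives entries at most $C/(s\lambda_i)$. As the $\omega_i$ are bounded, Lemma \ref{osc} yields
\[(\bar K\omega)_j\le Cs^\beta+Cs^{-1}\lambda_j^{-\nu/4}\le C_2\lambda_j^{-\gamma}.\]

Third, the induction hypothesis and Lemma \ref{osc} give $\sum_{l\ge i}e_l/\lambda_l\le C_L\lambda_i^{-\gamma}$ for every $i>j$, where $C_L$ denotes constants depending on $L$. Use this with $i=j+1$, and with the least $i$ for which $t_{j,i}>\delta/4$, if there is one. By \eqref{E} and \eqref{sep}, $\sum_{i>j}|\mathcal E_{j,i}|e_i\le C_L\lambda_j^{-1}$.

Altogether,
\[|\Delta_j|\le C_1C_2\lambda_j^{-\gamma}+\frac{L}{2C_1}\phi_j\lambda_j^{-\gamma}+C_L\lambda_j^{-1}.\]
If $L>2C_1^2C_2$ and $N$ is large, \eqref{step} now gives \eqref{claim} for $j$.

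\medskip\noindent\emph{Step 4: conclusion.}
We have also shown that $\Delta_j\to0$ uniformly for $t_*<t_j\le T'$. If $V$ is an interval, so is $f_{\kappa_{j,j}}(V)$, and by \eqref{y} its distance from $y_j$ tends to $0$. Then $x_j$ is a root by Lemma \ref{root}. In the remaining case $n$ is odd and $I=\R$, so a root always exists.

Both $\omega_j$ and $|(P\bar p)_j-p(t_j)|$ are at most $2\E|\bar p(\tau_j)-p(t_j)|$. Hence \eqref{point} follows from \eqref{claim} and \eqref{conc}. Finally, \eqref{Lone} follows from \eqref{claim} and Lemma \ref{osc}.
\end{proof}

\subsection{Proofs of the two theorems}

\begin{proof}[Proof of Theorem \ref{main}]
The second part is Proposition \ref{conv} with $H^*=H$. For the first, take $T'\in(t,T)$. If $t_{j+1}<t\le t_j$, then $t_j\to t$ and $\lambda_j\to\infty$ as $N\to\infty$. So \eqref{point} gives \eqref{inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{auction}]
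Adding a constant to $X^*$ changes neither $H$ nor $\widetilde H_S$, so we assume $\operatorname{ess\,inf}X^*=0$. Let $G$ be the distribution function of $X^*$. Those of $\varepsilon_{n:d}$ and $\varepsilon_{m:d'}$ are $A(F)$ and $B(F)$. Hence
\[L_1(z):=\E e^{-zY}=z^2\widehat G(z)\widehat{A(F)}(z),\qquad L_2(z):=\E e^{-zY'}=z^2\widehat G(z)\widehat{B(F)}(z).\]
Thus $H=\widehat{A(F)}/\widehat{B(F)}$. As $F$ satisfies Assumptions 1--3 with $\Omega=(0,1)$, Proposition \ref{conv} gives (1).

For (2) and (3) we verify \eqref{noise} with $H^*=\widetilde H_S$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, an empirical distribution function differs somewhere from the true one by more than $u$ with probability at most $2e^{-2Su^2}$. So almost surely both uniform errors are at most $S^{-1/3}$ for all large $S$. After an integration by parts, the empirical versions of $L_1$ and $L_2$ then have errors at most $|z|S^{-1/3}$ for $\Re z\ge1$.

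In case (2), $\lambda_N\le(\log S)^{2/3}$, and $L_2(\lambda)\ge\frac12e^{-\mu\lambda}$ where $\mu$ is a median of $Y'$. Therefore $|\widetilde H_S-H|\le S^{-1/4}$ at the nodes. The nodes are at distance at least $1$ from each other, so evaluating \eqref{cauchy} by residues gives
\[\lambda_i|(\widetilde H_S-H)(D)_{j,i}|\le N\lambda_N^NS^{-1/4}=S^{-1/4+o(1)} .\]
This implies \eqref{noise}, and (2) follows.

In case (3), Lemma \ref{watson} gives $|L_2(z)|\ge c|z|^{-C}$ on $\Lambda_{\rho'}$ for some $\rho'\ge2$. If $\theta$ is small, then on $\Lambda_{\rho'}\cap\{|z|\le2\lambda_N\}$ the function $\widetilde H_S-H$ is holomorphic and bounded by $N^CS^{-1/3}$. Use the boundary of this set in \eqref{cauchy}. On its logarithmic part, $|\Pi_{j,i}|\le(2+2\lambda_N)^{2\rho'T}$ by \eqref{factor}. On its circular part, $|\Pi_{j,i}|\le1$. So the left side of \eqref{noise} is at most $N^CS^{-1/3}$, with $C$ independent of $\theta$, and \eqref{noise} holds for small $\theta$.

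Apply Proposition \ref{conv} with some $T''\in(T',T)$, and use \eqref{Lone} at an index with $T'\le t_j\le T''$. Since $bT\ge\log\log N-\log\log j$, we have $\lambda_j\ge N^{\exp(-bT)}$. This gives (3) with $c=\theta\gamma e^{-bT}$.
\end{proof}

\section{Proof of Theorem \ref{sharp}}

The recursion smooths the jump at $a$ over a thin layer, in which $x_j$ takes values between $a$ and $1$. We show that the derivative of the resulting error returns at time $2a$ and forces $x_j^2$ to be negative. We use the notation of Section 3.1 with $T=3a$, and put
\[s=N^{-0.48},\qquad Z=e^{-aD},\qquad\pi_j=\PP(\tau_j>a).\]
In this section, \emph{negligible} means $O(N^{-\infty})$. From $3ab\ge\log\log N-\log\log j$ we get $N^{0.99}\le\lambda_j\le N^{1.01}$. By \eqref{conc}, $\PP(|\tau_{j,i}-t_{j,i}|>s/2)$ is negligible. Since $Z_{j,i}=\lambda_i^{-1}\varphi_{j,i}(a)\ge0$, the identities \eqref{dens} give the following facts.
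\begin{enumerate}
\item[(a)] Row $j$ of $Z$ has sum $\pi_j$. Its entries with $|t_i-(t_j-a)|>s$ have negligible sum.
\item[(b)] $\pi_j$ is negligible if $t_j\le a-s$, and $1-\pi_j$ is negligible if $t_j\ge a+s$.
\item[(c)] If $|t_i-a|\le s$, then $\sum_{j:|t_j-2a|\le3s}\lambda_j^{-1}Z_{j,i}\ge1/(2\lambda_i)$.
\end{enumerate}
A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation \cite[Lemma 5.5]{LV}. The density $\varphi_{j,i}$ is log-concave, with variance at least $t_{j,i}/\lambda_N$. So $\varphi_{j,i}(a)\le N^{0.51}$ if $t_{j,i}\ge a/2$, and otherwise $\varphi_{j,i}(a)$ is negligible by \eqref{dens}. Hence
\begin{enumerate}
\item[(d)] $Z_{j,i}\le s$ and $0\le\pi_j-\pi_{j+1}\le s$.
\end{enumerate}

Suppose, for a contradiction, that $x_j$ is defined whenever $t_j\le2a+5s$. Direct computation gives
\[H(z)=\frac{2z^{-1}(1-e^{-az})-2ae^{-az}+(1-a^2)ze^{-az}}{1-e^{-az}+(1-a)ze^{-az}} .\]
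Write $x^2$ for the vector $(x_j^2)$. By Lemma \ref{calc}(2), $x^2=H(D)x$ on these indices. Clearing the denominator, we obtain
\begin{equation}\label{ex}
x^2=2D^{-1}x+Zv,\qquad v=x^2-2D^{-1}x-2ax+(1-a)D\big((1+a)x-x^2\big).
\end{equation}
Here $(D^{-1}x)_j=\sum_{i\ge j}x_i/\lambda_i$. As $x_j$ is the larger root of a quadratic whose roots have sum $H(\lambda_j)$, we have $x_j\ge H(\lambda_j)/2\ge1/(2\lambda_j)$. In each step below, $X$ is the maximum of $x_j$ over the range considered. On that range $|v_j|\le C\lambda_N(1+X^2)$ and $(D^{-1}x)_j\le3X$.

\medskip\noindent\emph{Step 1: $t_j\le a-s$.}
By (b) and \eqref{ex}, $X^2\le6X+o(1)(1+X^2)$. So $X$ is bounded and $x^2-2D^{-1}x$ is negligible. Then $Dx^2-2x$ is negligible too. With $x_{N+1}=0$, this gives $x_j>x_{j+1}$ and
\[(Dx)_j=1+\frac{x_j-x_{j+1}}{x_j+x_{j+1}}+O(N^{-\infty}).\]
Thus $1/2\le(Dx)_j\le3$ and $t_j/2\le x_j\le3t_j$. Inserting these bounds again,
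\[|(Dx)_j-1|\le\frac7{\lambda_jt_j}\le\frac{7N^{0.02}}{N-j+1}.\]
Consequently, on this range,
\begin{equation}\label{first}
\sum_j|(Dx)_j-1|\le N^{0.03},\qquad x_j=t_j+O(s),\qquad v_j=(1-a^2)(Dx)_j-2x_j+O(N^{-\infty}).
\end{equation}

\medskip\noindent\emph{Step 2: $t_j\le a+7s$.}
By (a), up to negligible entries these rows of $Z$ involve only indices with $t_i\le8s$, where $v_i$ is bounded. So $X$ is bounded as before. If $|t_j-a|\le7s$, then Step 1 gives $2(D^{-1}x)_j=a^2+O(s)$. Using (a), (d) and \eqref{first} for the term $Zv$, we get
\[x_j^2=a^2+(1-a^2)\pi_j+O(N^{-0.45}),\qquad|t_j-a|\le7s .\]
Put $g_j=(x_j-a)(1-x_j)$ and $\mathcal M=\{j:1/3\le\pi_j\le2/3\}$. By (b) and (d), $\mathcal M$ has at least $1/(4s)$ elements, all with $|t_j-a|\le s$. For $|t_j-a|\le7s$ we conclude that
\begin{equation}\label{layer}
g_j\ge-CN^{-0.45},\qquad g_j\ge c\ \text{ if }j\in\mathcal M,\qquad g_j=O(N^{-0.45})\ \text{ if }t_j\ge a+s .
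\end{equation}

\medskip\noindent\emph{Step 3: $t_j\le2a+5s$.}
Up to negligible entries, these rows of $Z$ involve only indices with $t_i\le a+6s$. There $x$ and $D^{-1}v$ are bounded. First, \eqref{ex} gives $X^2\le6X+C\lambda_N+o(1)(1+X^2)$, so $X\le N$. Negligible entries of $Z$ therefore make negligible contributions. Next, applying $D^{-1}$ to \eqref{ex} gives $D^{-1}x^2\le6D^{-1}x+C$. By the Cauchy--Schwarz inequality, $(D^{-1}x)_j^2\le3(D^{-1}x^2)_j$. So $D^{-1}x$ is bounded. Since $(1+a)x-x^2=g+a$, equation \eqref{ex} now yields
\begin{equation}\label{onesided}
0\le x^2\le C+(1-a)D(Zg+a\pi).
\end{equation}

Sum (c) over $i\in\mathcal M$. The weights $\lambda_j^{-1}$ in (c) add up to at most $7s$. So some $j_1$ with $|t_{j_1}-2a|\le3s$ satisfies
\[\sum_{i\in\mathcal M}Z_{j_1,i}\ge\frac1{56s^2\lambda_N}\ge\frac{N^{-0.05}}{56}.\]
Choose $j_2$ with $2a+4s\le t_{j_2}\le2a+5s$. By (a) and \eqref{layer},
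\[(Zg)_{j_1}\ge cN^{-0.05},\qquad(Zg)_{j_2}=O(N^{-0.45}).\]
On the other hand, sum \eqref{onesided} over $j_2\le j<j_1$ with weights $\lambda_j^{-1}$. As $\pi_{j_2}-\pi_{j_1}$ is negligible, we get $(Zg)_{j_2}\ge(Zg)_{j_1}-Cs$. For large $N$ this is a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{Baeumer} B. Baeumer. On the inversion of the convolution and Laplace transform. \emph{Trans. Amer. Math. Soc.}, 355:1201--1212, 2003.

\bibitem{BO} P. J. Bushell and W. Okrasi\'nski. Uniqueness of solutions for a class of non-linear Volterra integral equations with convolution kernel. \emph{Math. Proc. Cambridge Philos. Soc.}, 106:547--552, 1989.

\bibitem{Chazarain} J. Chazarain. Probl\`emes de Cauchy abstraits et applications \`a quelques probl\`emes mixtes. \emph{J. Funct. Anal.}, 7:386--446, 1971.

\bibitem{CLX} J. Cho, Y. Luo, and R. Xiao. Deconvolution from two order statistics. \emph{Quant. Econ.}, 15:1065--1106, 2024.

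\bibitem{Feller} W. Feller. Completely monotone functions and sequences. \emph{Duke Math. J.}, 5:661--674, 1939.

\bibitem{Gripenberg} G. Gripenberg. Unique solutions of some Volterra integral equations. \emph{Math. Scand.}, 48:59--67, 1981.

\bibitem{Hausdorff} F. Hausdorff. Summationsmethoden und Momentfolgen II. \emph{Math. Z.}, 9:280--299, 1921.

\bibitem{HQT} C. Hern\'andez, D. Quint, and C. Turansick. Estimation in English auctions with unobserved heterogeneity. \emph{RAND J. Econ.}, 51:868--904, 2020.

\bibitem{HW} I. I. Hirschman and D. V. Widder. Generalized Bernstein polynomials. \emph{Duke Math. J.}, 16:433--438, 1949.

\bibitem{HYZ} D. Hu, L. Yuan, and M. Zhao. Revisiting the identification problem of a function by the ratio of Laplace transforms of powers of the function. arXiv:2312.13805, 2023.

\bibitem{KY} T. Konstantopoulos and L. Yuan. Does the ratio of Laplace transforms of powers of a function identify the function? arXiv:1909.01884, version of September 2020.

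\bibitem{LS} M. L\'opez-Fern\'andez and S. Sauter. Generalized convolution quadrature with variable time stepping. \emph{IMA J. Numer. Anal.}, 33:1156--1175, 2013.

\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{Lubich} C. Lubich. Convolution quadrature and discretized operational calculus I. \emph{Numer. Math.}, 52:129--145, 1988.

\bibitem{Luo} Y. Luo. A tail-geometric approach to Kotlarski's lemma with order statistics. arXiv:2611.23642, 2026.

\bibitem{Massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{OP} H. Okrasi\'nska-P{\l}ociniczak and {\L}. P{\l}ociniczak. Finite difference method for a Volterra equation with a power-type nonlinearity. arXiv:1705.03073, 2017.

\bibitem{Widder} D. V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

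\end{thebibliography}

\end{document}
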